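# Nearly Tight Query Bounds for Sampling-Based Prompt Design in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can help choose its own few-shot examples. Mukherjee et al. (2024) proposed SAL, which selects $T$ of $n$ candidates using only samples from the model, and analyzed it in a Bayesian linear model. We determine how many samples this task needs in that model, up to a factor $T^{o(1)}\log^2 n$. We assume hidden unit-norm features of unrestricted dimension, a fixed number of test examples, prompts of length $O(T)$ with bounded labels, and a pool size at least a fixed power of $T$. Bringing the posterior variance within any constant factor of the optimum requires $\Omega(nT^{1/4})$ model calls, and $nT^{1/4+o(1)}\log^2 n$ calls achieve a constant factor. If test examples are never labeled inside a prompt, the exponent of $T$ is $1$ instead of $1/4$. SAL itself needs $\Omega(nT^5\log n)$ calls.

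## 1 Introduction

The few-shot examples in a prompt affect how certain a language model is about its answer. When labels are expensive, these examples should be selected before they are labeled. This is a problem of optimal design, except that the features the model uses may be unavailable. Often one can only send a prompt and receive a random answer.

Mukherjee et al. (2024) gave two selection methods. GO greedily reduces the posterior variance computed from given features. SAL needs no features: in each of $T$ rounds, it estimates the effect of every candidate from $m$ simulations. They show that in a linear model the scores of SAL approach those of GO as $m$ grows. With known features, greedy variance reduction and rounding methods have since been studied further (Lau et al., 2024; Mussmann, 2026). These results do not say how many samples SAL needs, or how far another sampling-based method could improve on it.

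An example shows what is at stake. Suppose that about $T$ useful candidates are hidden in the pool, and together they explain variance $T^{-1/2}$. Each has covariance about $T^{-3/4}$ with the test example. We could test $T$ candidates at once in one prompt. We could also give the test example an artificial label and watch how a candidate's prediction moves. Either method costs about $\sqrt T$ calls per candidate. But after a fraction $\xi$ of the pool has been scanned, the useful examples already found can be given labels that contradict the label of the test example. The model attributes the contradiction to the useful examples not yet found, and the cost per candidate drops to $\xi^{-2}$. This suggests a total of
$$n\int_0^1\min\{\sqrt T,\xi^{-2}\}\,d\xi\asymp nT^{1/4}.$$
We prove that $1/4$ is the correct exponent over all instances.

Our results concern the linear model of Section 2, with pools of size at least a fixed power of $T$. Suppose that some $T$ examples achieve variance at most $\varepsilon$, and the goal is variance $O(\varepsilon)$. Our contributions are:

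**(1)** For $\varepsilon$ between $4/T$ and a small constant, every algorithm with prompts of length $O(T)$ and bounded labels needs $\Omega(n\min\{\varepsilon^{-1/2},(\varepsilon T)^{1/2}\})$ calls (Theorem 1). The bound peaks at the intermediate accuracy $\varepsilon=T^{-1/2}$.

**(2)** **A**mplified **Sc**reening (ASC) matches this bound within a factor $T^{o(1)}\log^2n$ (Theorem 2). It needs no cluster or incoherence assumption.

**(3)** For algorithms that never label the test example, the complexity is $n/\varepsilon$ within the same factor (Theorems 1 and 2).

**(4)** SAL can stall at variance $\Omega(\min\{1,(\log n/m)^{1/4}\})$, even under the most favorable case of the cluster assumption of Mukherjee et al. It therefore needs $\Omega(nT^5\log n)$ calls for a constant factor (Theorem 4).

Section 2 defines the query model, Section 3 describes ASC, and Section 4 states the guarantees. Section 5 concludes. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

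## 2 Setting

There are $n$ training examples $x_1,\dots,x_n$ and one test example $x_*$. All are unit vectors in $\mathbb R^d$, and $d$ is unrestricted. The label of $x$ is $x^\top\theta_*$ plus independent $\mathcal N(0,1)$ noise, where $\theta_*\sim\mathcal N(0,I)$. This is the normalization in the analysis of GO by Mukherjee et al. Corollary 3 covers several test examples.

For a multiset $S$ of training indices, let
$$\Sigma_S=\Big(I+\sum_{i\in S}x_ix_i^\top\Big)^{-1},\qquad f(S)=x_*^\top\Sigma_Sx_*,\qquad c_i(S)=x_i^\top\Sigma_Sx_*.$$
Thus $f$ is the posterior variance at the test example and $c_i$ is its posterior covariance with candidate $i$. We write $S+B$ for a union of multisets. An algorithm must output a set $S$ of at most $T$ distinct indices. The best value of $f$ over such sets is $\mathrm{OPT}\ge1/(T+1)$.

The algorithm refers to examples by name and does not see the vectors. A **call** consists of a prompt $H$, which is a list of labeled examples, and a target example $x$. It returns a fresh sample from the posterior predictive distribution
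$$\mathcal N\Big(x^\top\Sigma_H\sum_{(x',y)\in H}y\,x',\ \ 1+x^\top\Sigma_Hx\Big),\qquad \Sigma_H=\Big(I+\sum_{(x',y)\in H}x'x'^\top\Big)^{-1}.$$
A prompt has at most $aT$ entries, and the algorithm chooses its labels from $[-b,b]$, where $a\ge2$ and $b\ge1$. Without a label bound, one could make the sampling noise negligible by scaling the labels. Prompts may repeat examples and may contain $x_*$. An algorithm is **forward-only** if it uses $x_*$ only as a target, as SAL does. Algorithms may be adaptive and randomized.

## 3 Algorithms

ASC looks for candidates with large $|c_i(S)|$, because adding $i$ to $S$ lowers $f$ by at least $c_i(S)^2/2$.

### 3.1 Three Measurements

**Inspection.** The prompt $\{(x_i,1)\}$ with target $x$ has mean answer $x_i^\top x/2$. So we can learn the Gram matrix of $O(T)$ examples, and then compute $f$ and $c_i$ for them, with $T^{O(1)}\log n$ calls. We can afford this for only a small fraction of the pool.

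**Block screen.** Label $S$ with zeros and a block $B$ of candidates with signs $y_i$. The mean answer at $x_*$ is $\sum_{i\in B}y_ic_i(S+B)$. Taking the signs from a Hadamard matrix measures all these coefficients together. Candidates in a block can mask each other, so Appendix B.3 adds a second test that detects masking.

**Reverse screen.** Label each $i\in S$ with $y_i$, and then append $r$ copies of $(x_*,1)$. The appended copies change the mean answer at a candidate $x_u$ by
$$c_u(S)\cdot\frac{1-\sum_{i\in S}y_ic_i(S)}{f(S)+1/r}.\tag{1}$$
With $y_i=-\operatorname{sign}c_i(S)$, the numerator equals the **amplification**
$$W(S)=1+\sum_{i\in S}|c_i(S)|.$$

### 3.2 Amplified Screening

Amplification need not grow with $S$. One strong example can take over the role of many weak ones and make their coefficients vanish. ASC controls this by collecting strong candidates first and lowering its threshold in stages.

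Let $L=\lceil10\ln T\rceil$, $J=\lceil\sqrt{\ln T}\rceil$ and $\Lambda=(2T^2)^{1/J}$. Phase $F$ lowers the variance from at most $2F$ to at most $F$, using the parameters
$$g_j=\Lambda^{J-j}\frac{F^2}{4T\varepsilon},\qquad \mu_j=F\,L^{6(j-J)-1},\qquad j=0,\dots,J.$$
All draws of indices are uniform and independent. Let $s$ be the power of two in $(T/2,T]$. A **background** $B$ is a multiset of $s-1$ drawn indices. Define
$$q_i(S)=c_i(S)^2+\mathbb E_B\big[c_i(S+B)^2\big].$$
To **screen** a sample at level $g$ means to return all its indices $i\notin S$ with $c_i(S)^2\ge g$, and only indices $i\notin S$ with $c_i(S)^2\ge g/2$. ASC uses the cheaper of the two screens. Its forward-only version always uses the block screen.

> **Algorithm 1: ASC.** The input is $T$ and $\varepsilon$. Start with $S=\emptyset$.
>
> For each phase $F=\frac12,\frac14,\dots$ with $F\ge10^6\varepsilon$, and for each stage $j=1,\dots,J$:
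>
> 1. **Saturate.** Draw $T^{17}$ indices and estimate their values $q_i(S)$ within $g_J/4000$ by inspections. If some drawn $i\notin S$ has estimate at least $g_J/2000$, add one such index to $S$ and repeat this step.
> 2. **Search.** For each level $g=g_j,2g_j,4g_j,\dots$ with $g\le2F$, draw $\lceil Lng/\mu_j\rceil$ indices and screen them at level $g$. As soon as a screen returns something, add one returned index to $S$ and go to step 1.
> 3. If no level returns an index, end the stage.
>
> Output $S$.

The algorithm also halts if it would exceed $T$ examples or the call bound in Theorem 2.

## 4 Analysis

We state the lower bound first, then the matching guarantee for ASC, and finally the bound for SAL. Throughout, $T$ is sufficiently large and $o(1)$ refers to $T\to\infty$.

### 4.1 Analysis of Arbitrary Algorithms

**Theorem 1.** *Fix $C\ge1$ and $a\ge2$. Let $n\ge T^5$ and $4/T\le\varepsilon\le1/(5C)$. Suppose that an algorithm makes at most $Q$ calls and, on every instance with $\mathrm{OPT}\le\varepsilon$, achieves $f(S)\le C\varepsilon$ with probability at least $2/3$. Then*
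$$Q=\Omega\Big(\frac n{b^2}\min\{\varepsilon^{-1/2},(\varepsilon T)^{1/2}\}\Big).$$
*If the algorithm is forward-only, then $Q=\Omega(n/(b^2\varepsilon))$. The constants depend only on $C$ and $a$.*

The proof is in Appendix B.2. The information in one call depends on how many useful examples the algorithm has found, so we bound these two quantities together. Only $x_*$ varies among the hard instances. The theorem therefore holds even if the algorithm is given all training features and their true labels.

### 4.2 Analysis of ASC

**Theorem 2.** *There are absolute constants $C_0,C_1$ such that the following holds for $n\ge T^{C_1}$ and $\mathrm{OPT}\le\varepsilon\le1$. With probability $1-o(1)$, ASC returns at most $T$ examples with $f(S)\le C_0\varepsilon$. It uses prompts of length at most $2T$, labels in $[-1,1]$, and at most*
$$n\min\{\varepsilon^{-1/2},(\varepsilon T)^{1/2}\}\,T^{o(1)}\log^2n$$
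*calls. The forward-only version has the same guarantee with $n\varepsilon^{-1}T^{o(1)}\log^2n$ calls.*

The proof is in Appendix B.3. Its main step shows that $W(S)$ grows at least linearly in the number of successful searches within a stage. The factor $T^{o(1)}$ is $\exp(O(\sqrt{\log T}\log\log T))$. The constants $C_0$ and $C_1$ are large, and we have not optimized them.

**Corollary 3.** *Fix $a$, $b$, the number $K$ of test examples, and $C\ge3KC_0$. Let $n\ge T^{C_1}$. Approximating the smallest achievable maximum posterior variance within a factor $C$, with probability $2/3$, has the following worst-case cost in calls.*

| Algorithms | Necessary | Sufficient |
|---|---|---|
| All | $\Omega(nT^{1/4})$ | $nT^{1/4+o(1)}\log^2n$ |
| Forward-only | $\Omega(nT)$ | $nT^{1+o(1)}\log^2n$ |

The proof is in Appendix B.4.

### 4.3 Analysis of SAL

In each round, SAL does the following $m$ times for each remaining candidate. It samples a label for the candidate, appends the pair to the history, and draws two answers at $x_*$. It then selects the candidate whose two answers have the smallest mean squared difference. The next theorem concerns this algorithm as published, with no bound on its labels.

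**Theorem 4.** *Let $n\ge T^5$. Let the pool consist of $T+1$ copies of $x_*$ and $n-T-1$ copies of a unit vector orthogonal to $x_*$. For every $m\ge1$, with probability $1-O(T^{-1/6})$, SAL returns a set with*
$$f(S)\ge\min\Big\{1,\Big(\frac{\ln n}{4m}\Big)^{1/4}\Big\}.$$

The proof is in Appendix B.5. This pool satisfies the cluster assumption of Mukherjee et al. with $\alpha=1$ and $\beta=0$, and GO attains $\mathrm{OPT}=1/(T+1)$ on it. To come within a constant factor, SAL needs $m=\Omega(T^4\log n)$, and hence $\Omega(nT^5\log n)$ calls. Their Theorem 2 concerns constant-factor accuracy of the scores when $m\ge8\log(1/\delta)$. Such accuracy does not suffice for selection, because each score also contains the noise variance.

## 5 Conclusions

In the linear model with large pools, bounded labels and prompts of length $O(T)$, the number of calls per candidate grows with exponent $1/4$ in the budget. The exponent is $1$ for forward-only methods and at least $5$ for SAL. Any method with the optimal exponent must put the test example in the prompt with an artificial label.

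These results assume that the model samples exactly from the posterior predictive distribution, also on prompts with contradictory labels. We make no empirical claim about real language models. The complexity for small pools and the dependence on a growing number of test examples remain open.

## A Related Work

The objective and the idea of optimizing it through model samples come from Mukherjee et al. (2024). We know of no earlier lower bound on the number of calls for this task.

**(1) Design with known features.** Allen-Zhu et al. (2021), Dereziński et al. (2020) and Lau et al. (2024) round convex relaxations of design problems. Mussmann (2026) bounds the approximation ratio of greedy variance reduction in terms of the maximum leverage score. Our Lemma 5(d) is the single-target form of his Cauchy–Schwarz inequality. All these methods read the feature vectors.

**(2) Fast greedy selection.** Random subsampling of candidates appears in Mirzasoleiman et al. (2015), and decreasing thresholds in Badanidiyuru and Vondrák (2014). Trading sample size against resolution over dyadic levels is a form of Levin's work investment strategy (see Goldreich, 2017). ASC uses these devices to preserve amplification.

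**(3) Probing a model.** The block screen starts from the weighing designs of Hotelling (1944). Nguyen and Wong (2023) estimate the influence of examples from prompts made of random subsets. Ko et al. (2024) exchange the roles of training and test points in data attribution, and the reverse screen uses the same symmetry. The amplification by previously selected examples is, to our knowledge, new.

**(4) Query lower bounds.** Fernández et al. (2019) count exact kernel evaluations. Arias-Castro et al. (2013) bound adaptive sparse recovery from noisy linear measurements by changing one support element at a time. We use that comparison too. Our measurements are nonlinear in the hidden vector and become stronger as its support is discovered, which requires the truncation argument below.

## B Proofs

### B.1 Properties of the Objective

**Lemma 5.** *For multisets $S,B$ and an index $i$:*

*(a) $c_i(S)^2\le f(S)$ and $f(S)-f(S+i)\ge c_i(S)^2/2$. Also $|c_i(S)|/2\le|c_i(S+i)|\le|c_i(S)|$.*

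*(b) $f(S)-f(S+B)=\sum_{u\in B}c_u(S)c_u(S+B)\ge\sum_{u\in B}c_u(S+B)^2$.*

*(c) $c_i(S)-c_i(S+B)$ is the mean answer at $x_i$ when $S$ has labels $0$ and each $u\in B$ has label $c_u(S)$.*

*(d) If $S,S_*$ are sets and $f(S_*)\le\varepsilon$, then $\sum_{i\in S_*\setminus S}c_i(S)^2\ge f(S)^2/\varepsilon-f(S)$.*

*Proof.* Let $v=x_i^\top\Sigma_Sx_i\le1$. Cauchy–Schwarz gives $c_i(S)^2\le vf(S)$. The Sherman–Morrison formula gives $c_i(S+i)=c_i(S)/(1+v)$ and $f(S)-f(S+i)=c_i(S)^2/(1+v)$. This proves (a).

With $\Gamma=\sum_{u\in B}x_ux_u^\top$, parts (b) and (c) follow from
$$\Sigma_S-\Sigma_{S+B}=\Sigma_{S+B}\Gamma\Sigma_S=\Sigma_{S+B}(\Gamma+\Gamma\Sigma_S\Gamma)\Sigma_{S+B}.$$

For (d), let $w=\Sigma_Sx_*$. By Cauchy–Schwarz,
$$f(S)^2=(x_*^\top w)^2\le f(S\cup S_*)\;w^\top\Sigma_{S\cup S_*}^{-1}w\le\varepsilon\Big(f(S)+\sum_{i\in S_*\setminus S}c_i(S)^2\Big).\qquad\square$$

### B.2 Proof of Theorem 1

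Constants in this proof may depend on $C$ and $a$.

**The instances.** Set
$$\nu=\lfloor4C\rfloor+1,\quad k=\Big\lfloor\frac T{2\nu}\Big\rfloor,\quad N=\Big\lfloor\frac{n-T}\nu\Big\rfloor,\quad v=\frac{\nu\varepsilon}2,\quad\gamma=\sqrt{v/k}.$$
Then $v\le1/2$, $vk\ge\varepsilon T/8\ge1/2$ and $T\gamma^2=O(\varepsilon)$. Take orthonormal vectors $e_0,e_1,\dots,e_N,e_\perp$. For each $j\in[N]$, the pool contains a **group** of $\nu$ copies of $e_j$. The remaining examples, at least $T$ of them, are copies of $e_0$. For a $k$-subset $G$ of $[N]\cup\{\perp\}$, let
$$x_*=\sum_jz_je_j=\sqrt{1-v}\,e_0+\gamma\sum_{j\in G}e_j.$$

Let $G\subseteq[N]$. Selecting all groups in $G$ and $\lfloor T/2\rfloor$ copies of $e_0$ shows that $\mathrm{OPT}\le2/T+v/(1+\nu)\le\varepsilon$. A set that meets at most $k/2$ groups of $G$ has $f\ge v/2>C\varepsilon$.

For general algorithms, put
$$\xi=\tfrac12\sqrt{\varepsilon+1/(\varepsilon T)},\qquad \mathcal I=b^2\xi^2.$$
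For forward-only algorithms, put $\xi=1/2$ and $\mathcal I=b^2\varepsilon$. In both cases $T^{-1/4}/2\le\xi\le1/2$ and $\mathcal I\ge1/T$. It suffices to prove $Q=\Omega(n\xi/\mathcal I)$.

**Step 1: a truncated oracle.** Fix a call. Given only the training examples in its prompt, the coordinates of $\theta_*$ are independent, with means $m_j\in[-b,b]$ and variances $\tau_j\le1$. Coordinates absent from the prompt have $(m_j,\tau_j)=(0,1)$. Suppose that the prompt has $r$ copies of $x_*$ with average label $y$, where $y=0$ if $r=0$. Let
$$R=y-\sum_jz_jm_j,\qquad V=\sum_jz_j^2\tau_j.$$
Gaussian conditioning gives the distribution of the answer:

| Target | Coefficient $h$ | Mean | Variance |
|---|---|---|---|
| $x_*$ | $-1/(1+rV)$ | $y+hR$ | $1+V/(1+rV)$ |
| $e_u$ | $z_u\tau_ur/(1+rV)$ | $m_u+hR$ | $1+\tau_u-z_u\tau_uh$ |

The **truncated oracle** uses these formulas with two changes. It clips $R$ to $[-\rho,\rho]$, where $\rho=b(2+\gamma\xi k)$. It also replaces $V$ by
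$$(1-v)\tau_0+\max\Big\{\frac v2,\ \gamma^2\sum_{j\in G}\tau_j\Big\}.$$
If the prompt meets at most $\xi k$ groups of $G$, neither change has any effect.

For the truncated oracle, $z_u^2\tau_u\le V\le1$, so the variance of every answer lies in $[1,2]$. Also $|h|\le3$, since $h\le1/\sqrt{1-v}$ for the target $e_0$ and $h\le2\gamma/v=2/\sqrt{vk}$ for the other training targets. Hence $|\partial h/\partial V|\le|h|/V\le6/v$. In both rows, the derivative of the variance in $V$ is $h^2\le9$.

**Step 2: the information in one call.** Fix $\omega\subseteq[N]$ of size $k-1$. For $j\in[N]\setminus\omega$, compare the truncated oracles for $\omega\cup\{\perp\}$ and $\omega\cup\{j\}$. Note that
$$\gamma\rho/v=b\big(2/\sqrt{vk}+\xi\big)=O(b\xi).$$

- If $e_j$ is the target, the mean and the variance each change by at most $2\gamma\rho/v=O(b\xi)$. They do not change if $r=0$.
- If $e_j$ is in the prompt but is not the target, then $R$ changes by at most $b\gamma$ and $V$ by at most $\gamma^2$. The mean changes by at most $3b\gamma+6\rho\gamma^2/v=O(b\gamma)$, and the variance by at most $9\gamma^2$.
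- Otherwise, nothing changes.

For Gaussians with variances in $[1,2]$, the KL divergence is at most the squared difference of means plus the squared difference of variances. The first case applies to at most one $j$, and the second to at most $aT$. So the divergences of one call sum over $j$ to $O(\mathcal I)$.

Let $P_\omega$ and $P_{\omega,j}$ be the laws of the transcript, including the random seed, under these two truncated oracles. The chain rule gives
$$\sum_{j\in[N]\setminus\omega}\mathrm{KL}(P_\omega\,\|\,P_{\omega,j})=O(Q\mathcal I).\tag{2}$$

**Step 3: few groups of $G$ are found.** Treat the output as one more prompt. Call a group **frequent** if it appears in more than $T^2$ prompts. Let $\mathcal E_{\omega,j}$ be the event that $j$ is frequent or shares a prompt with an infrequent member of $\omega$.

Any transcript has at most $(Q+1)a/T$ frequent groups. At most $k\cdot T^2\cdot aT$ groups share a prompt with an infrequent member of $\omega$. Therefore
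$$\sum_{j\in[N]\setminus\omega}P_\omega(\mathcal E_{\omega,j})=O(Q\mathcal I+T^4).\tag{3}$$
For probability laws $P,P'$, let $d_H$ be the $L^2$ distance between the square roots of their densities. Then $\sqrt{P'(\mathcal E)}\le\sqrt{P(\mathcal E)}+d_H$ and $d_H^2\le\mathrm{KL}(P\|P')$. Hence
$$P'(\mathcal E)\le2P(\mathcal E)+2\,\mathrm{KL}(P\|P').\tag{4}$$

Choose $G$ uniformly among the $k$-subsets of $[N]$ and run the truncated oracle. Say that $j\in G$ is **caught** if $\mathcal E_{G\setminus\{j\},j}$ occurs. For a uniform $j\in G$, conditionally on $\omega=G\setminus\{j\}$, the index $j$ is uniform in $[N]\setminus\omega$. By (2)–(4), the expected fraction of $G$ that is caught is
$$O\big((Q\mathcal I+T^4)/n\big).$$
Suppose that $Q\le\eta\,n\xi/\mathcal I$ for a small enough constant $\eta$. Since $T^4/n\le1/T=o(\xi)$, this fraction is at most $\xi/8$. So with probability at least $3/4$, at most $\xi k/2$ groups are caught.

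Two uncaught members of $G$ never share a prompt. On this event, every prompt and the output therefore meet at most $\xi k/2+1\le\xi k$ groups of $G$. The true and truncated oracles give the same density to every transcript with this property. Thus, under the true oracle, $f(S)>C\varepsilon$ with probability at least $3/4$ for some $G$. This contradicts the assumed success probability. $\square$

### B.3 Proof of Theorem 2

We call a cost of $T^{O(1)}\log^{O(1)}n$ **overhead**. The total overhead is $O(n)$ when $C_1$ is large enough, and we take $C_1\ge21$. Each estimate below is made with failure probability at most $n^{-10}$, so all estimates are accurate with probability $1-o(1)$.

In every phase, $g_J\ge T^{-2}$, $g_0\ge2$ and $1/F\le T$. The numbers of phases, stages per phase, and levels per search are each at most $L$. A run has at most $2T$ searches and $3T$ saturation draws.

For $|S|\le2T$, an inspection estimates the Gram matrix $\mathsf K$ of $S$, $x_i$ and $x_*$ entrywise within $T^{-7}$, using $O(T^{16}\log n)$ calls. We have
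$$c_i(S)=\mathsf K_{i*}-\mathsf K_{iS}(I+\mathsf K_{SS})^{-1}\mathsf K_{S*},$$
and likewise for $f$. The inverse has norm at most one, so both quantities are obtained within $O(T^{-5})\le T^{-4}$. Averaging over $O(T^4\log n)$ backgrounds estimates $q_i(S)$ as required. Saturation therefore costs only overhead.

Call $i$ **quiet** if $i\notin S$ and $q_i(S)\le g_J/1000$. Call $S$ **saturated** if at most $nT^{-16}$ indices are not quiet. If $S$ is not saturated, a saturation draw contains a non-quiet index outside $S$, and so makes an addition, except with probability $e^{-T/2}$. We may thus assume that every search starts from a saturated set.

**Lemma 6 (screening).** *Let $S$ be saturated, with $|S|\le T$ and $f(S)\le2F$, and let $g\ge g_J$. With probability $1-O(1/n)$, a fresh sample of $M\le n^2$ indices can be screened at level $g$ using overhead plus*
$$O\Big(M\Big(1+\frac1{gE}\Big)\log^2n\Big)$$
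*calls. Here $E=W(S)^2/F^2$ for the reverse screen and $E=T$ for the block screen. The block screen is forward-only.*

*Proof for the reverse screen.* Inspect $S$. Apply (1) with $r=1/F$ and with $y_i$ equal to minus the sign of the estimate of $c_i(S)$. The fraction in (1) is at least $(W(S)-2T^{-3})/(3F)\ge W(S)/(4F)$. Inspection determines it with relative error $o(1)$. Thus $O((1+1/(gE))\log n)$ calls with each of the two prompts estimate $c_u(S)$ within $\sqrt g/20+|c_u(S)|/100$. Return $u\notin S$ if the estimate has absolute value at least $0.85\sqrt g$.

*Proof for the block screen.* Let $\ell$ be a sufficiently large multiple of $\lceil\log n\rceil$. Take a prime $p$ between $\max\{s,\ell\}$ and twice that number. Arrange the sample in $s\times p$ arrays, completing the last array with fresh draws that are never returned. In each array, form the blocks
$$\{(u,\ w+tu\bmod p):0\le u<s\},\qquad0\le w<p,\quad0\le t<\ell.$$
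A position lies in $\ell$ blocks, and any two of them meet only there. So, given the index $i$ at that position, the other members of its blocks form independent backgrounds $B_0,\dots,B_{\ell-1}$. We make two measurements for each $t$.

*First measurement.* Label a block with each row of an $s\times s$ Hadamard matrix, label $S$ with zeros, and target $x_*$. Repeat each row $O((1+1/(Tg))\log n)$ times. Inverting the Hadamard matrix estimates $c_i(S+B_t+i)$ within $\sqrt g/20$, for all members $i$ of the block at once.

*Second measurement.* Draw fresh backgrounds $B'_0,\dots,B'_{\ell-1}$, shared by all positions. Inspect $c_u(S)$ for their members, which is overhead. Label $S$ with zeros, and label each $u\in B'_t$ with its estimated $c_u(S)/\sqrt g$, clipped to $[-1,1]$. Call the target $x_i$ a total of $O(\log n)$ times. With probability at least $0.99$, all members of $B'_t$ are quiet. In that case there is no clipping, and Lemma 5(c) gives an estimate of $c_i(S)-c_i(S+B'_t)$ within $\sqrt g/20$.

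Trial $t$ is **positive** if either estimate has absolute value at least $\sqrt g/5$. We flag a position if at least $\ell/3$ of its trials are positive.

Suppose that $c_i(S)^2\ge g$. For every $B$, either $|c_i(S+B)|$ or $|c_i(S)-c_i(S+B)|$ is at least $\sqrt g/2$. One of these two events has probability at least $1/2$. By Lemma 5(a), an event of probability at least $0.49$, determined by $(B_t,B'_t)$, forces trial $t$ to be positive.

Suppose instead that $i$ is quiet. Then $|c_i(S)|\le\sqrt g/31$, and Markov's inequality gives $\Pr(|c_i(S+B)|>\sqrt g/10)\le0.1$. Outside an event of probability at most $0.21$, determined by $(B_t,B'_t)$, both estimates have absolute value at most
$$\big(\tfrac1{10}+\tfrac1{31}+\tfrac1{20}\big)\sqrt g<\sqrt g/5.$$

The pairs $(B_t,B'_t)$ are independent over $t$. By Hoeffding's inequality and a union bound, every position with $c_i(S)^2\ge g$ is flagged, and no quiet position is flagged. By saturation and a Chernoff bound, at most $2MT^{-16}+O(\log n)$ sampled positions are not quiet. We inspect the flagged positions, which costs $O(M\log n)$ plus overhead. We return those outside $S$ whose inspected $c_i(S)^2$ is at least $3g/4$. Summing the costs proves the lemma. $\square$

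ASC estimates $W(S)$ by inspection to choose its screen. It thus obtains $E=\max\{T,W(S)^2/F^2\}$, up to a constant factor.

**Correctness.** Call $S$ **$j$-clean** if
$$\#\{i\notin S:c_i(S)^2\ge g\}\le\mu_j/g\qquad\text{for all }g\ge g_j.$$
Every set is $0$-clean, since $g_0\ge2$. For a $j$-clean set, at most $T^2$ of the values $c_i(S)^2$ with $i\notin S$ reach $g_j$, and the $u$-th largest of those is at most $\mu_j/u$. Hence
$$\sum_{i\notin S:\ c_i(S)^2\ge g_j}c_i(S)^2\le(1+2\ln T)\mu_j\le L\mu_j.\tag{5}$$

Assume inductively that a phase starts with $f(S)\le2F$. Suppose that a search starts from a set violating $j$-cleanness at some $g'$. By Lemma 5(a), $g'\le2F$, so the search has a level $g\in(g'/2,g']$. The sample at that level misses all indices $i\notin S$ with $c_i(S)^2\ge g'$ with probability at most $e^{-Lg/g'}\le T^{-5}$. So, with probability $1-o(1)$, every stage $j$ ends with a $j$-clean set.

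At the end of the phase, Lemma 5(d) and (5) give
$$\frac{f(S)^2}\varepsilon-f(S)\le Tg_J+L\mu_J=\frac{F^2}{4\varepsilon}+F.$$
If $F<f(S)\le2F$, this implies $F<4\varepsilon$, which is false. Thus $f(S)\le F$, completing the induction. The output satisfies $f(S)\le C_0\varepsilon$ with $C_0=2\cdot10^6$.

**Number of examples.** During phase $F$, the potential $f(S)+\mathbb E_Bf(S+B)$ lies in $[0,4F]$. Adding $i$ lowers it by at least $q_i(S)/2$, and every added index has $q_i(S)\ge g_J/4000$. So the phase adds at most
$$32000\,F/g_J=128000\,T\varepsilon/F\tag{6}$$
examples. The sum over $F\ge10^6\varepsilon$ is less than $T$.

It remains to count the calls. The next lemma is the reason for the stages.

**Lemma 7 (amplification).** *With probability $1-o(1)$, every search that follows $t$ successful searches in the same stage starts from a set with*
$$\frac{W(S)}F\ge\frac tA,\qquad\text{where }A=16\sqrt{\Lambda T\varepsilon}.$$

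*Proof.* Let $S_0$ be the $(j-1)$-clean set at the start of stage $j$. Call $i\notin S_0$ **loud** if $c_i(S_0)^2\ge g_{j-1}$. Give a loud index the weight $c_i(S_0)^2$, and give all other indices weight zero. There are at most $T^2$ loud indices. So the probability that saturation ever draws an index that is loud in the current stage is at most $3T^{20}/n=o(1)$. Assume that this does not happen.

A search sample at level $g$ has size at most $2Lng/\mu_j$. By (5), its expected total weight, given the past, is at most
$$\frac{2Lng}{\mu_j}\cdot\frac{L\mu_{j-1}}n=\frac{2g}{L^4}.$$
Let $U$ be the running sum of the levels of the samples drawn in this stage. For each checkpoint $u=g_j,2g_j,4g_j,\dots\le16$, let $Y_u$ be the total weight of those samples after which $U\le u$. The level of a sample is determined before the sample is drawn, so $\mathbb EY_u\le2u/L^4$. By Markov's inequality, $Y_u\le u/64$ except with probability $128/L^4$. The whole run has at most $L^3$ checkpoints, so we may assume that all these bounds hold.

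Consider the start of a search after $t\ge1$ successes, and let $\Delta=f(S_0)-f(S)\le2F\le1$. A success at level $g$ raises $U$ by at most $2g$ and lowers $f$ by at least $g/4$. Therefore
$$U\le8\Delta,\qquad\Delta\ge tg_j/4.\tag{7}$$
Choose a checkpoint $u\in[U,2U)$. Every loud member of $S\setminus S_0$ came from a search sample. So the total weight of $S\setminus S_0$ is at most $Y_u\le u/64\le\Delta/4$.

Now split the sum in Lemma 5(b) into its non-loud and loud terms. Apply Cauchy–Schwarz to the loud terms, using $\sum_{i\in S\setminus S_0}c_i(S)^2\le\Delta$ from the same lemma:
$$\Delta=\sum_{i\in S\setminus S_0}c_i(S_0)c_i(S)\le\sqrt{g_{j-1}}\,W(S)+\sqrt{\Delta/4}\,\sqrt\Delta.$$
Together with (7), this gives
$$W(S)\ge\frac\Delta{2\sqrt{g_{j-1}}}\ge\frac t8\sqrt{\frac{g_j}\Lambda}\ge\frac t8\sqrt{\frac{g_J}\Lambda}=\frac{tF}A.\qquad\square$$

**Number of calls.** Fix a stage, and let $E_t$ be the value of $E$ in the search that follows $t$ successes. By (7), the levels of all its samples, including those of the last search, sum to at most $16F+4F=20F$. By Lemma 6, the stage costs overhead plus
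$$O\Big(\frac{Ln\log^2n}{\mu_j}\Big(F+L\sum_t\frac1{E_t}\Big)\Big)\le nT^{o(1)}\log^2n\,\Big(1+\frac1F\sum_t\frac1{E_t}\Big).\tag{8}$$
Put $\bar E=\max\{T,F^{-2}\}$. Lemma 7 and $W(S)\ge1$ give $E_t\ge\max\{\bar E,t^2/A^2\}$. Comparing the sum with an integral,
$$\frac1F\sum_{t\ge0}\frac1{E_t}\le\frac1{F\bar E}+\frac{2A}{F\sqrt{\bar E}}\le1+32\sqrt\Lambda\,\min\Big\{\frac{\sqrt\varepsilon}F,\sqrt{T\varepsilon}\Big\}.$$
We have $F\ge\varepsilon$ and $\Lambda=T^{o(1)}$. Summing (8) over at most $L^2$ stages proves the first call bound.

In the forward-only version, $E_t=T$ and a stage has at most $T+1$ searches. Hence $F^{-1}\sum_tE_t^{-1}\le2/\varepsilon$, which proves the second bound. $\square$

### B.4 Proof of Corollary 3

For the lower bounds, take $K$ identical test examples. Apply Theorem 1 with $\varepsilon=T^{-1/2}$ for general algorithms, and with $\varepsilon=4/T$ for forward-only algorithms.

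For the upper bounds, try each power of two $\varepsilon\in[1/(2T),1]$. Run ASC separately for each test example, keeping only the phases with $F\ge10^6K\varepsilon$, and take the union of the $K$ outputs. One value of $\varepsilon$ lies between the optimum and twice the optimum. For this value, (6) shows that each output has at most $T/K$ examples, and every test variance is at most $KC_0\varepsilon$. Inspect all unions of size at most $T$ and return the best. The inspection error is $T^{-4}$ and the optimum is at least $1/(T+1)$, so the ratio is at most $3KC_0$. $\square$

### B.5 Proof of Theorem 4

If $S$ contains $t$ copies of $x_*$, then $f(S)=1/(t+1)$. Let $t$ be the smallest nonnegative integer with $(t+2)^4\ge4m/\ln n$. We show that SAL is unlikely to select more than $t$ copies.

Consider a round that starts with exactly $t$ copies. Whatever the simulated label is, the difference of the two answers for candidate $i$ has law $\mathcal N(0,2+2f(S+i))$. These differences are independent across simulations and candidates. The variance for a copy of $x_*$, divided by the variance for an orthogonal candidate, is
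$$\frac{1+1/(t+2)}{1+1/(t+1)}=1-\eta,\qquad\eta=(t+2)^{-2}\le\tfrac14.$$

Fix a remaining copy. To be selected, it must beat at least $n/2$ orthogonal candidates. If its differences had the same variance as theirs, this would have probability at most $2/n$ by symmetry. Relative to that law, the likelihood ratio of its $m$ actual differences has second moment
$$(1-\eta^2)^{-m/2}\le\exp\big(\tfrac8{15}m\eta^2\big)\le n^{2/15}.$$
By Cauchy–Schwarz, the copy is selected with probability at most $\sqrt2\,n^{-13/30}$. A union bound over $T+1$ copies and $T$ rounds gives $O(T^2n^{-13/30})=O(T^{-1/6})$.

Outside this event, $f(S)\ge1/(t+1)$. This equals $1$ if $t=0$. Otherwise, the minimality of $t$ gives $(t+1)^4<4m/\ln n$, which proves the theorem. $\square$
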